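\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{\bf Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbf R}
\newcommand{\C}{\mathbf C}
\newcommand{\E}{\mathbf E}
\renewcommand{\P}{\mathbf P}
\newcommand{\ii}{\mathrm i}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{The optimal scale of the local law at all energies for very sparse
random Hermitian matrices with external source $\pm a$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $W_n=\frac1{\sqrt n}X_n+A_n$, where $X_n$ is a Wigner matrix with entries
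bounded by $K$, whose laws may depend on $n$, and $A_n$ is diagonal with
values $a,-a$ of equal multiplicity. Tran stated a local law, with error
$\delta n|I|$, for intervals $I$ of length at least $K^2\log^{20}n/n$. We find
the optimal length, up to a constant factor, when $d=n/K^2$ lies between a
large constant and $(1-\epsilon)\log n$ and no functional inequality is imposed
on the entries. The law holds for all intervals of length at least $Ce^{-d}$,
including those at the edges, at the cusp and in the gap, and an example shows
that it can fail at length $e^{-d}/5$. In the same range of $d$ we obtain the
length $Ce^{-(1-\epsilon)d}$ for every bounded diagonal source.
\end{abstract}

\section{Introduction}
A local law says that the limiting spectral density of a random matrix still
predicts the number of eigenvalues in a very short interval. How short the
interval can be depends on how large the entries are. For entries bounded by
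$K$, Tao and Vu \cite{TV} reached the length $K^2\log^{20}n/n$ for Wigner
matrices. Tran \cite{Tran} stated a law at the same scale, for every interval
of the real line, for matrices with external source $\pm a$ whose entries
satisfy Poincar\'e and log-Sobolev inequalities.

In this paper we determine how far the dependence on $K$ can be improved. The
answer is that $K^2/n$ can be replaced by a quantity exponentially small in
$n/K^2$, and we find this quantity up to a constant factor as long as it
exceeds $n^{-1+\epsilon}$.

\begin{defn}[Wigner matrix]
A Wigner matrix is an $n\times n$ Hermitian matrix $X_n=(\zeta_{ij})$ whose
entries on and above the diagonal are independent and centered, with
$\E|\zeta_{ij}|^2=1$ for $i\ne j$ and $\E\zeta_{ii}^2\le1$. The entries may be
real or complex, and their laws may depend on $i,j$ and $n$.
\end{defn}

Given a deterministic real matrix $A_n=\diag(a_1,\dots,a_n)$, we put
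$$W_n=\frac1{\sqrt n}X_n+A_n$$
and write $N_I$ for the number of eigenvalues of $W_n$ in $I$. We compare
$N_I/n$ with $\mu(I)$, where $\mu$ is the free convolution of the semicircle
law and the spectral distribution of $A_n$. Its Stieltjes transform
$s(z)=\int(x-z)^{-1}d\mu(x)$ solves Pastur's equation
\begin{equation}\label{pastur}
s(z)=\frac1n\sum_{j=1}^nm_j(z),\qquad m_j(z)=\frac1{a_j-z-s(z)}.
\end{equation}
The measure $\mu$ lives on $[-\|A_n\|-2,\|A_n\|+2]$ and has a density
$\rho\le1/\pi$ \cite{Pastur,Biane}. By the \emph{two-point source} we mean that
half of the $a_j$ equal $a$ and half equal $-a$, for a fixed $a\ge0$. The
support of $\mu$ then has a gap if $a>1$, which closes in a cusp at $a=1$.

We measure the size of the entries by a parameter $d>0$.

\medskip
\noindent{\bf Condition ${\bf C}(d)$:} {\it $|\zeta_{ij}|^2\le4n/d$ almost
surely for all $i,j$, and $\E|\zeta_{ij}|^4\le n/d$ for $i\ne j$.}
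\medskip

If $|\zeta_{ij}|\le K$, then ${\bf C}(d)$ holds with $d=n/K^2$. If in addition
the off-diagonal entries have iid real and imaginary parts, as in \cite{Tran},
then each part is bounded by $K/\sqrt2$, and ${\bf C}(d)$ holds with
$d=2n/(K^2+1)$.

Our main result is the following pair of theorems.

\begin{thm}[Local law at all energies]\label{main}
Fix $0<\epsilon\le1/10$ and $\delta,\Lambda>0$. There are constants $C,d_0$
with the following property. Let $X_n$ satisfy ${\bf C}(d)$ with
$d_0\le d\le(1-\epsilon)\log n$, and let $A_n$ be diagonal with
$\|A_n\|\le\Lambda$. Then, with probability at least $1-\exp(-n^{\epsilon/3})$,
\begin{equation}\label{law}
\Big|N_I-n\int_I\rho(x)\,dx\Big|\le\delta n|I|
\end{equation}
holds
\begin{itemize}
\item[(i)] for all intervals $I\subset\R$ with $|I|\ge Ce^{-(1-\epsilon)d}$;
\item[(ii)] for all intervals $I\subset\R$ with $|I|\ge Ce^{-d}$, if $A_n$ is
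the two-point source. Here $C$ and $d_0$ also depend on $a$.
\end{itemize}
\end{thm}

\begin{thm}[Optimality]\label{lower}
Let $A_n$ be the two-point source, fix $\epsilon>0$, and suppose that
$d=n/K^2$ satisfies $1\le d\le(1-\epsilon)\log n$. There is a Wigner matrix
with $|\zeta_{ij}|\le K$ such that, with probability tending to one,
$$N_I-n\int_I\rho(x)\,dx\ge n|I|$$
for every interval $I\ni a$ with $|I|\le e^{-d}/5$. The same is true with
$d=2n/(K^2+1)$ among matrices whose off-diagonal entries have iid real and
imaginary parts.
\end{thm}

\begin{remark}
Condition ${\bf C}(d)$ becomes weaker as $d$ decreases. So for
$d>(1-\epsilon)\log n$, part (ii) gives the length $Cn^{-1+\epsilon}$, which is
below $K^2\log^{20}n/n$ once $K\ge n^{\epsilon/2}$. We claim no improvement for
polylogarithmic $K$, the case of a fixed entry distribution. The functional
inequalities of \cite{Tran} are not used in Theorem \ref{main} and do not hold
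for the examples of Theorem \ref{lower}.
\end{remark}

\begin{remark}
The centered and normalized adjacency matrix of the Erd\H os--R\'enyi graph
$G(n,d/n)$ satisfies ${\bf C}(d)$ in our range of $d$. The centering is a rank
one perturbation plus a shift of size $O(\sqrt d/n)$. Hence (ii) with $a=0$
gives the semicircle law for this graph on all intervals of length at least
$Ce^{-d}$, even when $d$ is a large constant.
\end{remark}

Local laws with a source were proved for dense matrices in \cite{OV,LS}, among
others, and for sparse matrices of polynomially large degree in \cite{LY}. The
work closest to ours concerns $A_n=0$. Tran, Vu and Wang \cite{TVW} treated
$G(n,d/n)$ for $d\to\infty$ at the scale $(\log d/\sqrt d)^{1/5}$. He, Knowles
and Marcozzi \cite{HKM} proved \eqref{law} at all energies and at scale
$n^{-1+o(1)}$ for $d\ge C(\delta)\log n$. They also noted that isolated
vertices are an obstruction, and Theorem \ref{lower} rests on this classical
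observation. Alt, Ducatez and Knowles \cite{ADK} reached the scale
$n^{-1+\epsilon}$ for $d\ge C\sqrt{\log n}$ at bulk energies away from $0$.
Their sequel \cite{ADK2} includes $0$ when $d=b\log n$ with $b>1$, and the
edges when $b>b_*=1/(2\log2-1)\approx2.59$. An averaged law at bulk energies
for diverging $d$ appears in \cite{Bulk}.

The main new point of Theorem \ref{main} is that it holds outside the bulk at
the optimal scale. This does not follow from counting outliers. For
$d=b\log n$ with $b<b_*$, the number of eigenvalues just outside $[-2,2]$ grows
with exponent $1-b/b_*$ in $n$ \cite{ADK}, so it is far larger than $ne^{-d}$.
One has to show that these eigenvalues do not pile up, although the entries may
be discrete. We prove that a pile-up would force a positive proportion of the
diagonal resolvent entries to have a sizeable imaginary part. This in turn
forces Pastur's equation, which allows no pile-up.

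Section 2 studies the diagonal of the resolvent and contains the key step,
Lemma \ref{peak}. Section 3 proves the two theorems. An event holds \emph{with
overwhelming probability} if it fails with probability at most
$n^C\exp(-cn^{\epsilon/2})$. The constants $c,C>0$ depend only on the
parameters that have been fixed, and $d_0$ is large in terms of them.

\section{Distribution of the diagonal resolvent entries}
We assume the hypotheses of Theorem \ref{main} and write $W=W_n$, $A=A_n$ and
$H=X_n/\sqrt n=(h_{ij})$. In this section $z=E+\ii\eta$ is deterministic, $|E|$
is bounded by a fixed constant, and $e^{-d}\le\eta\le1$. Thus
$n\eta\ge n^\epsilon$. Put
$$\kappa=\frac\epsilon{100},\qquad \alpha=\frac{1+\kappa}2,\qquad
\ell=\lfloor n^{\epsilon/2}\rfloor,\qquad
\omega=n^{-\epsilon/2}\le e^{-\epsilon d/2}.$$
For $x\in\C^n$ let $\av{x}=\av{x_j}=\frac1n\sum_jx_j$, and let
$x_{(1)}\ge\dots\ge x_{(n)}$ be the moduli of its coordinates.

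Let $G=(W-z)^{-1}$, $Y_j=\im G_{jj}$ and $s_n(z)=\av{G_{jj}}$. Let $G^T$ be the
resolvent of the minor with the indices in $T$ removed, extended by zeros. We
have $\im G=\eta GG^*=\eta G^*G$ and
$G_{jj}-G^{\{i\}}_{jj}=G_{ji}G_{ij}/G_{ii}$. By Cauchy--Schwarz and iteration,
\begin{equation}\label{minor}
\av{|G_{jj}-G_{jj}^T|}\le\frac{|T|}{n\eta}.
\end{equation}
For $i\notin T$, with $h$ the $i$th column of $H$, Schur's formula reads
\begin{equation}\label{schur}
1/G^T_{ii}=a_i+h_{ii}-z-h^*G^{T\cup\{i\}}h.
\end{equation}
We write $\P_i,\E_i$ for integration over this column.

The first lemma compares a quadratic form with a Poisson variable. It uses the
following form of the Brascamp--Lieb inequality \cite[Theorem 1(i)]{CDP}. If
$V_1,\dots,V_m$ are centered, jointly Gaussian vectors whose covariance matrix
is at most $p$ times its block diagonal part, then
$\E\prod_jf_j(V_j)\le\prod_j(\E f_j(V_j)^p)^{1/p}$ for all measurable
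$f_j\ge0$.

\begin{lem}[Lower tail of a quadratic form]\label{laplace}
Let $h$ have independent centered coordinates with $\E|h_j|^2=1/n$ and
$\E|h_j|^4\le1/(nD)$. Let $\Gamma\ge0$ be a deterministic matrix, $J$ a set of
indices and $p$ an even integer. Suppose that $\Gamma_{jj}\ge\gamma>0$ for
$j\in J$ and that $\Gamma_{JJ}\le p\diag(\Gamma_{jj})_{j\in J}$. Then for $t>0$
$$\E e^{-th^*\Gamma h}\le\exp\Big(-\frac{|J|}nD'\big(1-e^{-t\gamma/D'}\big)\Big),
\qquad\text{where }\frac1{D'}=\frac1D+\frac{3p}n.$$
\end{lem}

\begin{proof}
Let $V=\Gamma^{1/2}g$, where $g$ is a standard complex Gaussian vector. Then
$e^{-th^*\Gamma h}=\E_g\exp(2\ii\sqrt t\re V^*h)$. With
$f_j(w)=|\E\exp(2\ii\sqrt t\re\bar wh_j)|$ we get
$$\E e^{-th^*\Gamma h}\le\E\prod_{j\in J}f_j(V_j)
\le\prod_{j\in J}\big(\E f_j(V_j)^p\big)^{1/p}.$$
Let $Z$ be the sum of $p/2$ copies of $h_j$ and $p/2$ copies of $-h_j$, all
independent, and let $U=|Z|^2$. Then
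$\E f_j(V_j)^p=\E e^{-t\Gamma_{jj}U}\le\E e^{-t\gamma U}$. Moreover $\E U=p/n$
and $\E U^2\le p/(nD)+3p^2/n^2=\E U/D'$. The function $(1-e^{-t\gamma u})/u$ is
convex and decreasing. Jensen's inequality for the size-biased law of $U$
therefore gives $\E(1-e^{-t\gamma U})\ge\frac pnD'(1-e^{-t\gamma/D'})$. The
lemma follows from $1-x\le e^{-x}$.
\end{proof}

From now on $g$ is a standard complex Gaussian vector independent of $H$. Call
$x\in\C^n$ \emph{$k$-peaked} if
$$x_{(k)}=1,\qquad x_{(j)}\le(k/j)^\alpha\ \text{ for all }j,\qquad
(W-z)x=\sigma g\ \text{ for some }0\le\sigma\le\sqrt{k/n}.$$
The next lemma is in the spirit of the bounds for compressible vectors of
Basak and Rudelson \cite{BR}. Its proof borrows random rounding from
\cite{Liv} and the splitting into light and heavy terms from \cite{FKS}.

\begin{lem}[Absence of peaked vectors]\label{peak}
Fix $r_0>0$. There is $\beta_0>0$ such that for $k\le\beta_0n$ the following
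hold with probability at least $1-e^{-k}$.
\begin{itemize}
\item[(i)] If $k\ge ne^{-(1-\epsilon/2)d}$, there is no $k$-peaked vector.
\item[(ii)] If $ne^{-d}/d\le k<ne^{-(1-\epsilon/2)d}$ and
$\min_j|a_j-z|\ge r_0$, there is no $k$-peaked vector with
$\|x\|^2\le ne^{-d/2}$.
\end{itemize}
\end{lem}

\begin{proof}
Put $D=\min(d,(n/k)^{1/3})$. Then ${\bf C}(D)$ holds and $k/n\le D^{-3}$. We can
make $D$ as large as we wish by choosing $\beta_0$ and $d_0$, and $o(1)$ refers
to $D\to\infty$. In case (ii), $D=d$.

\medskip\noindent\emph{Step 1: a net.}
Let $x$ be a vector of the kind we wish to exclude. Let $S$ index its $k$
largest coordinates, and write $x=x_S+w$. Fix $r\in(1/\alpha,2)$. Then $w$
belongs to
$$\mathcal W_S=\{w:\ w|_S=0,\ \|w\|_\infty\le1,\ \|w\|_r^r\le k/(\alpha r-1)\}.$$
Round the real and imaginary parts of the coordinates of $x_S$ to adjacent
multiples of $1/D$, independently and without bias. By averaging, some outcome
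$v$ satisfies
\begin{equation}\label{round}
\|x_S-v\|_\infty\le\frac2D,\qquad\|H(x_S-v)\|^2\le\frac{Q_S}{D^2},
\qquad Q_S:=\sum_{i\in S}\sum_{j}|h_{ji}|^2 .
\end{equation}
Also $|v_i|\ge1/2$ on $S$ and $\|v\|_1\le Ck$, and in case (ii)
$\|v\|^2\le4ne^{-d/2}$. The number of pairs $(S,v)$ with $v$ a lattice vector
obeying these last constraints is at most $(en/k)^k(CD)^{2k}$. This is at most
\begin{equation}\label{count}
e^{(1-\epsilon/4)Dk}\ \text{ in case (i)},\qquad e^{1.01Dk}\ \text{ in case (ii)}.
\end{equation}

Let $c_1\le\min(1,r_0/8)$ be a constant chosen in Step 3. Call $(S,v)$
\emph{good} if $Q_S\le20k$ and there is a vector $b$ with
\begin{equation}\label{test}
\begin{gathered}
\|b\|^2\le k,\qquad|b^*g|\le\sqrt{2D}\,k,\\
\re b^*(W-z)v\ge c_1k,\qquad\sup_{w\in\mathcal W_S}|b^*(W-z)w|\le c_1k/2.
\end{gathered}
\end{equation}
A good pair cannot arise from $x$. Indeed, multiplying $(W-z)x=\sigma g$ by
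$b^*$ and using \eqref{round} would give $c_1k/2\le Ck/D$. So it suffices to
show that all pairs are good.

Fix a pair. The sum $Q_S$ involves at most $kn$ independent entries, each at
most twice, and $\E e^{D|h_{ij}|^2/4}\le1+D/(2n)$. Hence
$\P(Q_S>20k)\le e^{-2Dk}$. Our vectors $b$ will be functions of $H$, so the
bound on $b^*g$ also fails with probability at most $e^{-2Dk}$.

\medskip\noindent\emph{Step 2: vectors that are almost orthogonal to
$\mathcal W_S$.}
Put $\theta=16/\sqrt D$, $R=24/c_1$ and $\lambda=4RD$. The exponent conjugate
to $r$ exceeds $2$, so H\"older's inequality gives
\begin{equation}\label{light}
\|u\|_\infty\le\theta,\quad\|u\|^2\le Ck\quad\Longrightarrow\quad
\sup_{w\in\mathcal W_S}\sum_j|u_jw_j|=o(k).
\end{equation}
Let $\chi$ have independent coordinates with $\E|\chi_j|^2\le k/n$, each a sum
of independent centered terms bounded by $B\le2/\sqrt D$. Suppose that
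$\nu:=\lambda^2e^{\lambda B}k/n\le1$. We claim that
\begin{equation}\label{flat}
\sup_{w\in\mathcal W_S}|\chi^*w|\le(3/R+o(1))k
\quad\text{with probability at least }1-2e^{-2Dk}.
\end{equation}
Let $u_j=\min(|\chi_j|,\theta)$. Then
$\E e^{\|u\|^2/\theta^2}\le e^{2k/\theta^2}$. So $\|u\|^2\le Ck$ outside an
event of probability $e^{-2Dk}$, and \eqref{light} applies to $u$. For the large
coordinates, use $\E e^{\pm\lambda\re\chi_j}\le e^\nu$. This gives
$\E(\cosh(\lambda\re\chi_j)-1)\le2\nu$, and likewise for $\im\chi_j$. Since
$\cosh t-1\ge e^t/4$ for $t\ge2$,
$$\E\big[e^{\lambda|\chi_j|/4};|\chi_j|>\theta\big]
\le e^{-\lambda\theta/4}\,\E\big[e^{\lambda|\chi_j|/2};|\chi_j|>\theta\big]
\le16\nu e^{-\lambda\theta/4}\le\frac kn.$$
Thus $\E\exp(RD\sum_j|\chi_j|\mathbf 1_{|\chi_j|>\theta})\le e^k$, and this sum
exceeds $3k/R$ with probability at most $e^{-2Dk}$. As $\|w\|_\infty\le1$, the
claim follows.

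\medskip\noindent\emph{Step 3: a test vector supported outside $S$.}
The variables $\xi_j=(Hv)_j$, $j\notin S$, are independent. Each $|\xi_j|^2$ is
a rank one quadratic form in $(h_{ji})_{i\in S}$. By Cauchy--Schwarz, Lemma
\ref{laplace} applies to it with $J=S$, $\gamma=1/4$ and the even
$p\in\{k,k+1\}$. Here $D-1\le D'\le D$. For a constant $M$ we obtain, using
$Dk/n\le D^{-2}$,
$$\E\big(1-e^{-MD\min(|\xi_j|^2,1/D)}\big)
\ge(1-e^{-M})\,\E\big(1-e^{-MD|\xi_j|^2}\big)
\ge\big(1-2e^{-M/4}-o(1)\big)\frac{Dk}n.$$
Let $\Xi=\sum_{j\notin S}\min(|\xi_j|^2,1/D)$. If $M=M(\epsilon)$ is large, then
$\E e^{-MD\Xi}\le e^{-(1-\epsilon/16)Dk}$. Choosing $c_1\le\epsilon/(16M)$, we
get
\begin{equation}\label{first}
\P(\Xi<c_1k)\le e^{-(1-\epsilon/8)Dk}.
\end{equation}
Suppose that $\Xi\ge c_1k$. Truncate the modulus of each $\xi_j$ at $D^{-1/2}$,
keeping its argument. Multiply by a factor in $(0,1]$ to obtain a vector $b$,
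supported outside $S$, with $\|b\|^2=c_1k$. Then
$b^*(W-z)v=\sum_j|b_j||\xi_j|\ge c_1k$.

The vector $b$ is independent of the block $H_{S^cS^c}$. Split this block into
its diagonal and its two strictly triangular parts $H^\pm$. Given $b$, each of
$H^\pm b$ satisfies the assumptions of Step 2 with $B=2/D$, because
$\nu\le C/D$. The diagonal of $W-z$ is handled by \eqref{light}. So, outside an
event of probability $4e^{-2Dk}$, the supremum in \eqref{test} is at most
$(6/R+o(1))k\le c_1k/2$.

A pair therefore fails to be good with probability at most
$e^{-(1-\epsilon/8)Dk}+Ce^{-2Dk}$. By \eqref{count}, this proves (i).

\medskip\noindent\emph{Step 4: a test vector supported in $S$.}
In case (ii) let $S'=\{i\in S:|(Hv)_i|\le r_0/4\}$. Split $H_{SS}$ into two
triangular parts, one of which contains the diagonal. Each part maps $v$ to a
vector with independent coordinates of variance at most $4e^{-d/2}$. If
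$|S'|<k/2$, one of these two vectors has at least $k/4$ coordinates of modulus
above $r_0/8$. By Chebyshev's inequality,
\begin{equation}\label{second}
\P(|S'|<k/2)\le2\cdot2^k(Ce^{-d/2})^{k/4}\le e^{-Dk/9}.
\end{equation}
Suppose that $|S'|\ge k/2$. For $i\in S'$ let $b_i$ be the unit complex number
with the argument of $(a_i-z)v_i$, and let $b_i=0$ otherwise. Then
$\re b^*(W-z)v\ge|S'|r_0/4\ge c_1k$. Also $b^*(W-z)w=\chi^*w$ with
$\chi=H_{S^cS}b$. Given $H_{SS}$, Step 2 applies with $B=2/\sqrt d$, because
$\nu\le Cd^2e^{C\sqrt d-d/2}$.

The events in \eqref{first} and \eqref{second} depend on disjoint sets of
entries. So a pair fails to be good with probability at most
$e^{-(1-\epsilon/8+1/9)Dk}+Ce^{-2Dk}\le e^{-1.05Dk}$. By \eqref{count}, this
proves (ii).
\end{proof}

Say that $z$ is \emph{$\beta$-spread} if there is $\gamma\in(0,1]$ such that
\begin{equation}\label{spread}
\#\{j:Y_j\ge\gamma\}\ge\beta n,\qquad
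\beta\av{\min(Y_j,L)}^{1+\kappa}\le\gamma L^\kappa\quad\text{for all }L\ge1.
\end{equation}

\begin{lem}[Spreading of the imaginary part]\label{spreading}
Fix $\delta_1,r_0>0$. There is $\beta>0$ with the following property. Assume
that $\eta\ge e^{-(1-\epsilon)d}$ or that $\min_j|a_j-z|\ge r_0$. Then, with
overwhelming probability, $\delta_1\le\im s_n(z)\le4$ implies that $z$ is
$\beta$-spread.
\end{lem}

\begin{proof}
Fix $H$ with $\delta_1\le\av{Y}\le4$. Let
$\gamma_0=\max_k(k/n)^{1+\kappa}Y_{(k)}$, attained at $k_0$. Then
\begin{equation}\label{weak}
\av{\min(Y_j,L)}\le\int_0^\infty\min(\gamma_0u^{-1-\kappa},L)\,du
=C(\gamma_0L^\kappa)^{1/(1+\kappa)}.
\end{equation}
Taking $L=1/\eta$ gives $\gamma_0\ge c\eta^\kappa$.

Let $x=\sqrt\eta\,Gg$. Each $|x_j|^2/Y_j$ is a standard exponential variable.
By Markov's inequality, the following statements hold together with probability
at least $1/8$ over $g$:
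\begin{itemize}
\item at least $k_0/2$ indices satisfy $|x_j|^2\ge Y_{(k_0)}/8$;
\item $\av{|x_j|^4}\le32/\eta$ and $\av{|x_j|^2}\le32$;
\item at most $\beta_0n/2$ indices satisfy $|x_j|^2>8Y_j/\beta_0$.
\end{itemize}
Assume them, and let $M=\max_k(k/n)^\alpha x_{(k)}$ be attained at $k$. The
first statement gives $M^2\ge\gamma_0/32\ge c\eta^\kappa$. The second gives
$M^4\le32(k/n)^{1+2\kappa}/\eta$. Hence $k\ge cn\eta$.

Suppose that $k>\beta_0n$. Since $x_{(k)}\ge M$, the third statement shows that
at least $\beta_0n/2$ indices have $Y_j\ge\beta_0\gamma_0/256$. Together with
\eqref{weak} and $\av Y\le4$, this gives \eqref{spread} with
$\gamma=\min(1,\beta_0\gamma_0/256)$ and a constant $\beta$.

Suppose instead that $k\le\beta_0n$. Then $x/x_{(k)}$ is $k$-peaked, because
$$\sigma=\sqrt\eta/x_{(k)}\le C(k/n)^\alpha\le\sqrt{k/n}$$
if $\beta_0$ was taken small enough. If $k\ge ne^{-(1-\epsilon/2)d}$, which is
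automatic when $\eta\ge e^{-(1-\epsilon)d}$, this vector falls under Lemma
\ref{peak}(i). Otherwise it falls under Lemma \ref{peak}(ii), since
$k\ge cne^{-d}$ and $\|x\|^2/x_{(k)}^2\le32k/M^2\le ne^{-d/2}$.

So whenever the implication fails for $H$, one of the events excluded by Lemma
\ref{peak} occurs with conditional probability at least $1/8$. The implication
thus fails with probability at most $8\sum_{k\ge ne^{-d}/d}e^{-k}$.
\end{proof}

The next lemma turns a bound for one row into a statement that holds with
overwhelming probability. It is a version of the deletion method \cite{JR}.

\begin{lem}[Deletion]\label{deletion}
Let $\mathcal D\subset\C^n$ and $\Omega_1,\dots,\Omega_n\subset\C$ be
deterministic closed sets, and let $q>0$. Let $\mathcal D^+$ consist of the $f$
with $\av{|f_j-f_j'|}\le\omega$ for some $f'\in\mathcal D$. Suppose that
$\P_i(G^T_{ii}\notin\Omega_i)\le q$ whenever $|T|<\ell$, $i\notin T$ and the
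diagonal of $G^{T\cup\{i\}}$ lies in $\mathcal D^+$. Then, with probability at
least $1-2^{-\ell}$, if the diagonal of $G$ lies in $\mathcal D$ then
$$\av{\min(\dist(G_{jj},\Omega_j),L)}\le(2q+\ell/n)L+\omega
\qquad\text{for all }L>0.$$
\end{lem}

\begin{proof}
Let $B(T,i)$ be the event that the diagonal of $G^{T\cup\{i\}}$ lies in
$\mathcal D^+$ and $G^T_{ii}\notin\Omega_i$. Call a sequence of distinct
indices $i_1,\dots,i_\ell$ bad if $B(\{i_1,\dots,i_{l-1}\},i_l)$ occurs for
every $l$. Integrating over the columns $i_1,i_2,\dots$ in this order shows that
a given sequence is bad with probability at most $q^\ell$. So with probability
at least $1-2^{-\ell}$ there are fewer than $(2qn)^\ell$ bad sequences. In that
case there is a set $T$ with $|T|<\ell$ for which fewer than $2qn$ of the events
$B(T,i)$ occur.

If the diagonal of $G$ lies in $\mathcal D$, then by \eqref{minor} that of every
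$G^{T\cup\{i\}}$ lies in $\mathcal D^+$. Hence $G^T_{ii}\in\Omega_i$ for all but
$2qn+\ell$ indices, and \eqref{minor} finishes the proof.
\end{proof}

Let $\Delta(t)=\{w\in\C:\im w\ge t|w|^2\}$. This disc contains $0$ and is
contained in $\{|w|\le1/t\}$. The idea of bounding $G_{ii}$ through the
imaginary parts at typical neighbours of $i$ is central in \cite{ADK}. We need
it with a sharp probability.

\begin{lem}\label{disc}
Let $\beta,u\in(0,1)$ be deterministic, possibly depending on $d$. With
overwhelming probability, the following holds for all
$\gamma\in[e^{-\epsilon d/4},1]$ and $L>0$. If $Y_j\ge\gamma$ for at least
$\beta n$ indices, then
$$\av{\min(\dist(G_{jj},\Delta(u^2\gamma/4)),L)}\le CLe^{-(\beta-2u)d}+2\omega,$$
where $C$ is an absolute constant.
\end{lem}

\begin{proof}
Round $\gamma$ down to a power of two, called $2\gamma'$, so that
$\gamma'\ge\gamma/4$. There are $O(d)$ possible values, and we fix one. Let
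$\mathcal D$ be the set of vectors with imaginary part at least $2\gamma'$ in
at least $\beta n$ coordinates.

Suppose that the diagonal of $G^{T\cup\{i\}}$ lies in $\mathcal D^+$, and put
$\Gamma=\im G^{T\cup\{i\}}$. Then $\Gamma_{jj}\ge\gamma'$ on a set $J$ with
$|J|/n\ge\beta-\omega/\gamma'\ge\beta-1/d$. Since $\|\Gamma\|\le1/\eta$, Lemma
\ref{laplace} applies with $D=d$ and $p=2\lceil1/(\eta\gamma')\rceil$. Here
$3p/n\le d^{-2}$, so $d-1\le D'\le d$. Taking $t=D'/(u\gamma')$ and using
$e^{-1/u}\le u$, we get
$$\P_i(h^*\Gamma h\le u^2\gamma')\le e^{-D'(|J|/n-2u)}\le Ce^{-(\beta-2u)d}.$$
By \eqref{schur}, $\im G^T_{ii}/|G^T_{ii}|^2\ge h^*\Gamma h$. Now apply Lemma
\ref{deletion} with $\Omega_i=\Delta(u^2\gamma')$. All the distances are at most
$1/\eta$, so we may assume that $L\le1/\eta$, and then $\ell L/n\le\omega$.
\end{proof}

\section{Proof of the local law and of its optimality}
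We begin with some facts about \eqref{pastur}. Parts (i) and (ii) are of a
standard kind; compare \cite{Biane}.

\begin{lem}[Pastur's equation]\label{det}
\begin{itemize}
\item[(i)] We have $|s|\le1$, and
$\im s(E+\ii t)\ge\frac16(\im s(E+\ii\eta))^4$ for $0<\eta\le t\le1$.
\item[(ii)] If $0<\delta_1\le1$, $\im w\ge\delta_1$ and
$e_0:=|w-\av{(a_j-z-w)^{-1}}|\le\delta_1^3/8$, then
$|w-s(z)|\le4e_0/\delta_1^2$.
\item[(iii)] For the two-point source there are $r_0,c_0\in(0,1)$ such that
$\im m_j(E+\ii\eta)\ge c_0$ for all $j$ whenever $\dist(E,\{a,-a\})\le r_0$ and
$0<\eta\le1$.
\end{itemize}
\end{lem}

\begin{proof}
(i) The imaginary part of \eqref{pastur} gives $\av{|m_j|^2}\le1$, so
$|s|\le1$. It also gives
$\re(1-\av{m_j^2})\ge2\av{(\im m_j)^2}\ge2(\im s)^2$. Since
$s'=\av{m_j^2}/(1-\av{m_j^2})$, the function $(\im s)^3$ is
$\frac32$-Lipschitz. With $y=\im s(E+\ii\eta)$, we get $\im s(E+\ii t)\ge y/2$
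for $\eta\le t\le\eta+y^3/3$. For larger $t$, use that $t\im s(E+\ii t)$ is
increasing.

(ii) Let $f_j=(a_j-z-w)^{-1}$. Then $\av{|f_j|^2}\le1+e_0/\delta_1$ and
$|w-s|\,|1-\av{f_jm_j}|=e_0$. Moreover
$$2\re(1-\av{f_jm_j})=2-\av{|f_j|^2}-\av{|m_j|^2}+\av{|f_j-\bar m_j|^2}
\ge-\frac{e_0}{\delta_1}+(\delta_1-e_0)^2\ge\frac{\delta_1^2}2.$$

(iii) Suppose that $s(a+\ii\eta)$ has a real limit point $s_0$ as $\eta\to0$.
Then
$$s_0^{-2}+(2a+s_0)^{-2}\le2,\qquad 2s_0=-s_0^{-1}-(2a+s_0)^{-1}.$$
Comparing signs in the equation forces $-2a<s_0<0$. But then
$(2a+s_0)^{-1}=|s_0|^{-1}+2|s_0|\ge2\sqrt2$, contradicting the inequality. The
same holds at $-a$ by symmetry. By (i) and the Lipschitz bound, $\im s\ge c$ in
the stated region if $r_0$ is small. Finally $\im m_j\ge|m_j|^2\im s$, and
$|m_j|\ge c$ there.
\end{proof}

\begin{lem}[Few large eigenvalues]\label{norm}
There is a constant $R_0\ge\Lambda+2$ such that, with overwhelming probability,
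at most $2ne^{-d}$ eigenvalues of $W$ lie outside $[-R_0,R_0]$.
\end{lem}

\begin{proof}
We use the moment comparison of Bandeira and van Handel \cite{BvH}. Let
$p=\lceil d\rceil$. At the cost of a factor $4^p$ in $\E\operatorname{tr}H^{2p}$,
we may multiply the entries by independent signs. Then only closed walks that
use each edge an even number of times contribute. Consider an isomorphism class
of such walks, with $v\le p+1$ vertices and $m\ge v-1$ edges. It contributes at
most
$$n^{v-m}(4/d)^{p-m}\le n(4/d)^pp^{v-1}.$$
For a symmetric $2p\times2p$ matrix $B$ of independent signs, the same class
contributes $2p(2p-1)\cdots(2p-v+1)\ge p^{v-1}$ to $\E\operatorname{tr}B^{2p}$.
The standard bound $\E\|B\|^{2p}\le(Cp)^p$ now gives
$\E\operatorname{tr}H^{2p}\le nC^{2p}$.

Let $k=\lceil ne^{-d}\rceil$ and let $F$ be the sum of the $k$ largest singular
values of $H$. By H\"older's inequality, $\E F\le Ck(n/k)^{1/(2p)}\le Ck$. The
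function $F$ is convex and $\sqrt{2k}$-Lipschitz in the independent entries,
which are bounded by $2/\sqrt d$. Talagrand's inequality for convex Lipschitz
functions \cite{Tal} gives $\P(F>\E F+k)\le Ce^{-cdk}$. Outside this event the
$k$th singular value of $W$ is at most $C+\Lambda$.
\end{proof}

\begin{lem}[Spreading implies Pastur's equation]\label{equation}
Fix $\beta,\delta_1\in(0,1)$. Let $z$ be as in Section 2, and suppose that
$\tau:=e^{-d}/\eta+d^{-1/2}$ is below a sufficiently small constant. With
overwhelming probability the following holds. If $z$ is $\beta$-spread,
$\im s_n(z)\ge\delta_1$, and $\im s_n(E+\ii t)\le4$ for $\eta\le t\le1$, then
$$\av{|G_{jj}-m_j|}\le C\sqrt\tau.$$
\end{lem}

\begin{proof}
Let $\gamma$ be as in \eqref{spread}. Taking $L=1/\eta$ there gives
$\gamma\ge ce^{-\kappa d}$. By Lemma \ref{disc} with $u=\beta/4$,
\begin{equation}\label{e1}
\av{\min(\dist(G_{jj},\Delta(c\gamma)),L)}\le CLe^{-\beta d/2}+2\omega
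\qquad\text{for all }L>0.
\end{equation}
Let $f$ be the diagonal of $G^{T\cup\{i\}}$. The off-diagonal part of the form
in \eqref{schur} has second moment at most
$2n^{-2}\|G^{T\cup\{i\}}\|_{HS}^2=2\av{\im f}/(n\eta)$. Therefore
\begin{equation}\label{e2}
\E_i\Big|\frac1{G^T_{ii}}-\Big(a_i-z-\sum_j|h_{ji}|^2f_j\Big)\Big|\le\frac1d
\qquad\text{if }|\av{f}|\le6d.
\end{equation}

\medskip\noindent\emph{Step 1: from $\beta n$ indices to almost all.}
We have $|\partial_tG_{jj}(E+\ii t)|\le\im G_{jj}(E+\ii t)/t$, so
$\av{|G_{jj}|}\le1+4\log(1/\eta)\le5d$. Apply Lemma \ref{deletion} with
$\mathcal D=\{f:\av{|f_j|}\le5d\}$ and $\Omega_i=\{|w|\ge2d^{-3}\}$. By
\eqref{e2}, $\E_i|1/G^T_{ii}|\le Cd$, so we can take $q=Cd^{-2}$. With
$L=d^{-3}$ we find that $|G_{jj}|\ge d^{-3}$ for all but $Cd^{-2}n$ indices.

By \eqref{e1} with $L=\gamma d^{-7}$, all but $d^{-2}n$ of the $G_{jj}$ lie
within $\gamma d^{-7}$ of $\Delta(c\gamma)$. So at least $(1-1/d)n$ indices
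satisfy
$$Y_j\ge c\gamma(d^{-3}-d^{-7})^2-\gamma d^{-7}\ge\gamma d^{-7}.$$

\medskip\noindent\emph{Step 2: uniform integrability.}
Apply Lemma \ref{disc} again, with $1-1/d$, $1/d$, $\gamma d^{-7}$ in place of
$\beta,u,\gamma$, and with $L=1/\eta$. We obtain
\begin{equation}\label{e3}
\av{(|G_{jj}|-L)_+}\le C\tau
\end{equation}
for $L=L_1:=4d^9/\gamma$. Whenever \eqref{e3} holds for some $L\ge1$, we have
$\av{\min(Y_j,L)}\ge\delta_1/2$, and hence $\gamma L^\kappa\ge c$ by
\eqref{spread}. For $L=L_1$ this gives $\gamma\ge1/d$, so $L_1\le4d^{10}$.

Next let $L_0=1/(c\gamma)$, with $c\le1$ as in \eqref{e1}. We have
$$(x-L_0)_+\le\min((x-L_0)_+,L_1)+(x-L_1)_+.$$
So \eqref{e1} with $L=L_1$ shows that \eqref{e3} also holds for $L=L_0$. It
follows that $\gamma^{1-\kappa}\ge c$. Hence \eqref{e3} holds with a
deterministic constant $L=L_2$.

\medskip\noindent\emph{Step 3: the equation.}
Let $w$ belong to a fixed $\tau$-net, of size $O(d^3)$, of
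$\{|w|\le5d,\ \im w\ge\delta_1\}$. Put $\phi_j=(a_j-z-w)^{-1}$ and
$$\mathcal D=\{f:\ \av{(|f_j|-L_2)_+}\le C\tau,\ |\av f-w|\le\tau\}.$$
Every $f\in\mathcal D^+$ is, by truncation, the sum of a vector bounded by $L_2$
and a vector of mean modulus at most $C\tau$. Use a variance bound for the first
part and a first moment bound for the second. With \eqref{e2} this yields
$\E_i|1/G^T_{ii}-1/\phi_i|\le C\tau$.

Since $|\phi_i|\le1/\delta_1$, Lemma \ref{deletion} applies with
$q=C\sqrt\tau$ and with $\Omega_i$ the disc of radius $\sqrt\tau$ about
$\phi_i$. Take $L=L_2+1/\delta_1$, and choose $w$ within $\tau$ of $s_n(z)$.
Together with \eqref{e3} we get $\av{|G_{jj}-\phi_j|}\le C\sqrt\tau$. Thus
$|w-\av\phi|\le C\sqrt\tau$, and Lemma \ref{det}(ii) gives
$|w-s|\le C\sqrt\tau$. Hence $|\phi_j-m_j|\le C\sqrt\tau$ for all $j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\delta_1$ be small in terms of $\delta$ and $R_0$. In case (ii) take
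$r_0,c_0$ from Lemma \ref{det}(iii) and assume that $\delta_1\le c_0/4$. In case
(i) put $r_0=c_0=1$. Take $\beta\le c_0/64$ as in Lemma \ref{spreading}. Let
$\eta_*$ be the least power of two above $e^{-(1-\epsilon)d}$ in case (i), and
above $C_*e^{-d}$ in case (ii). We choose $C_*$ and $d_0$ so large that Lemma
\ref{equation} applies for all $\eta\ge\eta_*$, with
$\max(C\sqrt\tau,3\tau,3\eta_*)\le\delta_1$.

Let $E$ range over a grid of mesh $n^{-3}$ in $[-R_0-1,R_0+1]$, and put
$z_l=E+\ii2^{-l}$ for $\eta_*\le2^{-l}\le1$. We work on the event that Lemma
\ref{norm} holds, and that Lemmas \ref{spreading} and \ref{equation} hold at all
the points $z_l$ to which they apply. Its probability is at least
$1-\exp(-n^{\epsilon/3})$. We show by induction on $l$ that
\begin{itemize}
\item[(a)] if $\im s(z_{l'})\ge3\delta_1$ for all $l'<l$, then
$\im s_n(z_l)\ge\delta_1$;
\item[(b)] if $\im s_n(z_l)\ge\delta_1$, then $\av{|G_{jj}-m_j|}\le\delta_1$ at
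$z_l$.
\end{itemize}
We use that $\im G_{jj}(E+\ii t)$ changes by a factor of at most $2$ when $t$
does.

For $l=0$, (a) follows from Lemma \ref{norm}. For $l>0$, the hypothesis of (a)
and the induction hypothesis give $\im s_n(z_{l-1})\ge2\delta_1$, and (a)
follows.

For (b), the earlier levels satisfy $\im s_n(z_{l'})\le2$. Hence
$\im s_n(E+\ii t)\le4$ for $2^{-l}\le t\le1$. By Lemma \ref{equation}, it
remains to check that $z_l$ is $\beta$-spread. Lemma \ref{spreading} gives this
unless we are in case (ii) with $l>0$ and $\dist(E,\{a,-a\})<r_0$. In that
situation $\im s\ge c_0$ at all levels, so the conclusion of (b) holds at
$z_{l-1}$. At least half of the indices then have $Y_j(z_{l-1})\ge c_0/2$, and
so $Y_j(z_l)\ge c_0/4$. Since $\av Y\le4$, \eqref{spread} holds with
$\gamma=c_0/4$. The induction is complete.

Consider the last level. If $\im s_n\ge\delta_1$, then $|s_n-s|\le\delta_1$ by
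(b). Otherwise $\im s\le(18\delta_1)^{1/4}$, by (a) and Lemma \ref{det}(i). In
both cases
\begin{equation}\label{final}
|\im s_n(E+\ii\eta_*)-\im s(E+\ii\eta_*)|\le3\delta_1^{1/4},
\end{equation}
with room to spare. This extends from the grid to all $|E|\le R_0+1$, as both
functions are $n^2$-Lipschitz. For $|E|>R_0+1$, both imaginary parts are at most
$\eta_*+2e^{-d}/\eta_*\le\delta_1$ by Lemma \ref{norm}. So \eqref{final} holds
for all real $E$.

In particular, both $\mu$ and the empirical spectral distribution give mass
$O(\eta_*)$ to every interval of length $\eta_*$. Let $P$ be the Poisson kernel
at height $\eta_*$. Then $|\mathbf 1_I-\mathbf 1_I*P|(x)$ is at most
$C\eta_*/(\eta_*+\dist(x,\partial I))$, and outside $I$ it is also at most
$\eta_*|I|/\dist(x,I)^2$. Integrating \eqref{final} over $I$ therefore gives
$$|N_I/n-\mu(I)|\le\delta_1^{1/4}|I|+C\eta_*\log(2+|I|/\eta_*).$$
The right side is at most $\delta|I|$ once $|I|/\eta_*$ exceeds a large
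constant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Let $\xi$ take each of the values $K,-K$ with probability $1/(2K^2)$, and the
value $0$ otherwise. In the first example all entries on and above the diagonal
are independent copies of $\xi$. In the second the diagonal is the same, and the
off-diagonal entries are copies of $(\xi+\ii\xi')/\sqrt2$, where $\xi'$ is an
independent copy of $\xi$.

A given row of $X_n$ vanishes with probability $p=(1-K^{-2})^n$ in the first
example and $p=(1-K^{-2})^{2n-1}$ in the second. Since $n/K^4\to0$, in both
cases $p=(1+o(1))e^{-d}$ for the respective value of $d$. Two given rows vanish
with probability $p^2/\P(\zeta_{12}=0)=(1+o(1))p^2$, and $np\to\infty$. By
Chebyshev's inequality, with probability tending to one there are at least
$ne^{-d}/3$ vanishing rows $i$ with $a_i=a$.

Each of the corresponding coordinate vectors is an eigenvector of $W_n$ with
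eigenvalue $a$. If $a\in I$ and $|I|\le e^{-d}/5$, it follows that
$N_I\ge\frac53n|I|$, whereas $n\int_I\rho\le n|I|/\pi$.
\end{proof}

\end{document}
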